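# A Short Proof that Self-Return Probabilities Discriminate $K$-hop Ego-Networks of Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-return probabilities of random walks are a common way to give graph neural networks structural information. Their use in SEK-GNN rests on Theorem 1 of Yao, Wang, Zhang and Liang (KDD 2023): in random $r$-regular graphs on $n$ nodes, with $3\le r<(2\log 2n)^{1/2}$, a walk of $2K$ steps discriminates two $K$-hop ego-networks once $K$ is about $(\frac12+\epsilon)\log n/\log(r-1)$. The original argument imports a lemma on edge configurations and passes from configurations to walk counts heuristically. In this work, we give a short and complete proof that needs neither step. Given the inner layers of an ego-network, a return probability at an odd time reduces to a weighted sum of fair coins, and such a sum rarely takes a prescribed value. The proof covers the full range of degrees, allows one of the two graphs to be arbitrary, and improves the claimed failure probability from $o(n^{-1})$ to $O(n^{-3/2}\log^5 n)$.

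## 1 Introduction

Graph neural networks (GNNs) are a standard tool for learning from molecules, social networks and other relational data. Ordinary message passing is no more expressive than the 1-dimensional Weisfeiler-Lehman (1-WL) test [13, 14], so it gives the same representation to all nodes of an unlabelled regular graph. Random regular graphs have therefore become a test case for stronger architectures.

One line of work separates their nodes through distances, rooted subgraphs or $K$-hop aggregation [7, 10, 16]. Another attaches to each node the probabilities that a random walk returns to it [5, 15]. Yao et al. [15] connect the two. Their Theorem 1, which underlies the substructure encoding of SEK-GNN, asserts that a walk of logarithmic length discriminates ego-networks.

Their argument has two stages. The first, quoted from Li et al. [10], shows that two random ego-networks have different *edge configurations*. These are lists recording how many nodes of a layer have $1,2,\dots$ neighbors in the preceding layer. The second stage infers that the numbers of closed walks differ. As the authors note, different configurations may give equal counts, and the probability of such a collision is left unestimated. We know of no other proof of the theorem.

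This leads to our question: ***Can the return probabilities be analyzed directly, without first distinguishing the ego-networks by another invariant?***

Our contributions are the following:

- We show that they can. One identity isolates the effect of the edges *inside* the $k$-th layer on the return probability at time $2k+1$, and a coin-tossing argument shows that this effect is unpredictable.
- We obtain a complete proof of the theorem, in a stronger form. It uses no lemma of [10] or [15]. Its only external inputs are the two classical facts in Section 2.
- We show that the randomness assumption cannot be removed and that the constant $\frac12$ cannot be lowered.

## 2 Preliminary

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. For a node $u$ of a graph $G$, the layer $\mathcal N_G^k(u)$ consists of the nodes at shortest-path distance exactly $k$ from $u$. The $K$-hop ego-network $G_u^K$ is the subgraph induced by layers $0,\dots,K$, rooted at $u$. Following [15], its *internal substructure* is formed by its edges that avoid $u$. The adjacency matrix is $A$. For $r$-regular graphs on $n$ nodes, we always assume that $rn$ is even.

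### 2.2 Pairing model

Give each node of $[n]$ a set of $r$ *points*, and choose a uniform perfect matching of all $rn$ points. Reading each pair as an edge gives an $r$-regular multigraph, in which a loop adds 2 to the diagonal of $A$. Conditioned on being simple, this multigraph is a uniform $r$-regular graph [2].

The matching can be sampled one pair at a time, by choosing any unmatched point and giving it a uniform partner among the other unmatched points. At every stage, the remaining points are matched uniformly.

For $r=o(n^{1/3})$, the multigraph is simple with probability $\exp(-(r^2-1)/4+o(1))$ [12]. Hence, for $r<(2\log 2n)^{1/2}$ and large $n$,

$$\Pr(\text{simple})\ge (2n)^{-1/2}. \tag{1}$$

### 2.3 Littlewood–Offord inequality

Let $w_1,\dots,w_z>0$, and let $\xi_1,\dots,\xi_z\in\{0,1\}$ be independent fair coins. The subsets of $[z]$ with a given total weight form an antichain. As Erdős observed [6], Sperner's theorem then gives, for every real $y$,

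$$\Pr\Big(\sum_{i=1}^z w_i\xi_i=y\Big)\le 2^{-z}\binom{z}{\lfloor z/2\rfloor}\le\frac1{\sqrt{z+1}}. \tag{2}$$

## 3 How many random walk steps are needed

We first recall the encoding of [15], whose walk runs on the graph with a self-edge added at each node.

**Definition 1.** (***Self-return vector***) For an $r$-regular graph or multigraph $G$, let $P=(A+I)/(r+1)$ and $p_u^t=(P^t)_{uu}$. The $l$-step self-return vector of $u$ is $\mathbf p_G^l(u)=(p_u^1,\dots,p_u^l)$. We say that $2K$ steps *discriminate* $G_u^K$ and $H_v^K$ if $\mathbf p_G^{2K}(u)\ne\mathbf p_H^{2K}(v)$.

A closed walk of at most $2K$ steps from $u$ stays inside $G_u^K$. Different vectors therefore certify that the rooted ego-networks are not isomorphic.

**Theorem 1.** *Fix $\epsilon>0$. Let $3\le r<(2\log 2n)^{1/2}$, and let $K$ be an integer with*

$$K\ge\Big(\frac12+\epsilon\Big)\frac{\log n}{\log(r-1)}.$$

*Let $G$ be a uniform random $r$-regular graph on $[n]$, and fix $u\in[n]$. Then, for every $\mathbf y\in\mathbb R^{2K}$,*

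$$\Pr\big(\mathbf p_G^{2K}(u)=\mathbf y\big)=O(n^{-3/2}\log^5 n),$$

*where the constant depends only on $\epsilon$. In particular, if the rooted $r$-regular graph $(H,v)$ is fixed, or random and independent of $G$, then $2K$ steps discriminate $G_u^K$ and $H_v^K$ with probability $1-o(n^{-1})$.*

We prove the theorem in Appendix A.1. Theorem 1 of [15] is the case where $H$ is also uniform and

$$K=\Big\lceil\Big(\frac12+\epsilon\Big)\frac{\log 2n}{\log(r-1)}+1\Big\rceil .$$

The slightly different radius used in the appendix of [15] is covered as well.

**Reading the original statement.** The statement printed in [15] mentions no probability and says that $K$ is "at most" the value above. Its proof supplies the meaning: the graphs are uniform and independent, the claimed probability is $1-o(n^{-1})$, and the value bounds the radius that is needed. Both conventions are necessary. The claim fails for worst-case graphs by Proposition 1 below. It also cannot hold for every smaller radius, since $\mathbf p_G^2(u)=(\frac1{r+1},\frac1{r+1})$ in every $r$-regular graph.

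## 4 Consequences for the SEK 1-WL test

The SEK 1-WL test [15, Definition 5] is $K$-hop color refinement in which each node also hashes an encoding $f$ of itself and the multiset of encodings in its ego-network. The encoding of a node $u$ has three parts [15, Eq. (1)]: its self-return vector, aggregates of the entries $(P^t)_{ui}$ over each layer, and aggregates of the entries $(P^t)_{ij}$ with $i,j$ in a common layer.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $f$ retains the $2K$-step self-return vector. For any fixed $r$-regular graph $H$ on $n$ nodes, one iteration of SEK 1-WL distinguishes $G$ from $H$ with probability $1-O(n^{-1/2}\log^5n)$.*

*Proof.* Fix a node $v$ of $H$. By Theorem 1 and a union bound, with the stated probability no node of $G$ has the self-return vector of $v$. The color of $v$ then does not occur in $G$. ∎

A well-known pair of graphs shows that there is no such guarantee in the worst case.

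**Proposition 1.** *Let $G$ and $H$ consist of $n/16$ disjoint copies of the $4\times4$ rook's graph and of the Shrikhande graph, respectively. For all nodes $u,v$ and all $K\ge1$, the internal substructures of $G_u^K$ and $H_v^K$ are not isomorphic. Nevertheless, $u$ and $v$ have the same self-return vector and the same encoding $f$, for every walk length.*

*Proof.* For $K=1$, the internal substructures are two triangles and a 6-cycle. For $K\ge2$, only the first contains a 4-clique.

Both 16-node graphs are strongly regular with parameters $(16,6,2,2)$. Thus $A^2=4I+2J$ and $AJ=6J$, where $J$ is the all-ones matrix, and $P^t$ is the same linear combination of $I,A,J$ in both. In both graphs, layers 1 and 2 around any node have 6 and 9 nodes and span 6 and 18 edges. Hence all three parts of $f$ agree. ∎

Here $r=6$, which lies in the range of Theorem 1 for large $n$. Since the encodings and layer sizes agree, SEK 1-WL gives all nodes of $G$ and $H$ one color, whereas an injective hash of ego-networks separates them. So the separate claim in [15, Theorem 2] that SEK 1-WL dominates Subgraph 1-WL fails when the subgraph hash is injective and the walk runs on the whole graph, as in their Eq. (1). We make no use of that claim.

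## 5 Related Work

Bollobás [3] showed that the nodes of almost every regular graph are identified by the sizes of their first layers. Li et al. [10] developed a version of this approach for edge configurations, and related guarantees were obtained for nested and $K$-hop GNNs [7, 16]. Together with [15], these are the closest earlier works. We owe to this line the plan of exposing layers in order and multiplying the probabilities of a coincidence. Our growth estimate, Lemma 3, is a variant of a standard exploration argument (see, e.g., [11]).

Another line of research studies closed walks as node invariants. Fuhlbrück et al. [8] proved that closed walks of lengths 2, 3 and 4 distinguish all nodes of almost every graph. Bounded lengths do not suffice in random regular graphs of fixed degree, which are locally trees. Bao et al. [1] noted that random walk encodings fail on strongly regular graphs, which is the phenomenon behind Proposition 1. For regular graphs of growing degree, Isaev et al. [9] recently obtained canonical labellings from color refinement.

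Finally, combining independent edge switchings with the Littlewood–Offord inequality is a known technique for random regular matrices, used for example by Cook [4]. Lemma 2 is an elementary instance of it. What we add is the observation that odd return times make this technique applicable to one layer at a time.

## 6 Conclusion

We have proved the random walk guarantee of [15] by working with one graph and with the return probabilities themselves. This removes the edge configurations, the comparison of two ego-networks and the case analysis of walks. The proof inspects only $O(1/\epsilon)$ entries of the self-return vector.

Two directions remain. One is to extend the range of $r$, which our argument limits mainly through (1). The other is to determine the discrimination probability when $(r-1)^K$ is of order $\sqrt n$.

## A Appendix

### A.1 PROOF OF THEOREM 1

The proof runs as follows. We reveal the pairing layer by layer from $u$. Lemma 1 writes $p_u^{2k+1}$ as a known quantity plus a positively weighted count of the edges inside layer $k$. Lemma 2 shows that such a count rarely takes a prescribed value when the layer is large, and Lemma 3 shows that the layers are large.

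Decreasing $\epsilon$ weakens the hypothesis on $K$, so we may assume $\epsilon\le\frac1{10}$. We also take $n$ large in terms of $\epsilon$. Put

$$q=r-1,\qquad L=\Big\lfloor\Big(\frac12+\epsilon\Big)\frac{\log n}{\log q}\Big\rfloor\le K.$$

Then $L\to\infty$ and $L=O(\log n)$. Until the last step, $G$ is the multigraph of the pairing model.

**Definition 2.** (***History and open points***) The *history* $\mathcal F_k$ is the set of pairs that have a point in a node at distance less than $k$ from $u$. It determines layers $0,\dots,k$. A point is *open at level $k$* if it lies in a node of layer $k$ and in no pair of $\mathcal F_k$. Let $m_k$ be the number of such points.

*Round $k$* passes from $\mathcal F_k$ to $\mathcal F_{k+1}$ in at most $m_k$ steps. Each step takes the first unmatched point that is open at level $k$ and reveals its partner. We have $m_0=r$ and $m_{k+1}\le qm_k$, so

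$$m_k\le rq^k\le 2q^L\le 2n^{3/5}\qquad(k<L). \tag{3}$$

In particular, more than $rn/2+1$ points remain unmatched throughout rounds $0,\dots,L-1$.

**Lemma 1.** *There are a number $C$ and positive weights $w(a)$ on the points open at level $k$, all determined by $\mathcal F_k$, such that*

$$(r+1)^{2k+1}p_u^{2k+1}=C+2\sum w(a)w(b),$$

*where the sum is over the pairs $\{a,b\}$ of the matching with both points open at level $k$. In particular, $\mathcal F_{k+1}$ determines $p_u^{2k+1}$.*

*Proof.* Let $\mathbf z=(A+I)^k\mathbf e_u$, where $\mathbf e_u$ is the indicator vector of $u$. A walk of $k$ steps from $u$ uses only pairs in $\mathcal F_k$, so $\mathcal F_k$ determines $\mathbf z$. The vector $\mathbf z$ is positive on layer $k$ and zero beyond it. For any point $a$, let $w(a)$ be the entry of $\mathbf z$ at the node of $a$. Since $A$ is symmetric,

$$(r+1)^{2k+1}p_u^{2k+1}=\mathbf z^{\top}(A+I)\mathbf z=\mathbf z^\top\mathbf z+2\sum_{\text{all pairs }\{a,b\}}w(a)w(b).$$

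Absorb $\mathbf z^\top\mathbf z$ and the terms from $\mathcal F_k$ into $C$. Any other pair contributes zero unless both of its points are open at level $k$. ∎

**Lemma 2.** *Among $N$ points, with $N$ even, let $m$ be marked and carry positive weights $w$, where $1\le m\le N/5$. For a uniform perfect matching, let $Y=\sum w(a)w(b)$, summed over its pairs with both points marked. Then $\Pr(Y=y)\le 6\sqrt N/m$ for every $y$.*

*Proof.* Draw $h=\lfloor m/8\rfloor$ disjoint blocks $(a,b,c,d)$ in turn. In each block, $a$ is the first unused marked point, and $b,c,d$ are drawn uniformly without replacement from the other unused points. Match the points outside the blocks uniformly. Finally, toss a fair coin for each block, and use

$$\{a,b\},\{c,d\}\ \text{ on heads},\qquad \{a,c\},\{b,d\}\ \text{ on tails}.$$

Since $b$ and $c$ are exchangeable, every fixed sequence of coin outcomes gives the sampling procedure of Section 2.2. So the resulting matching is uniform.

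Call a block *active* if $b$ is marked and $c,d$ are not. An active block adds $w(a)w(b)>0$ to $Y$ on heads and nothing on tails. The blocks use at most $m/2$ points in total. Hence, given all earlier draws, $b$ is marked with probability at least $m/(2N)$, while each of $c,d$ is marked with probability at most $m/(N-m/2)\le\frac14$. The number $Z$ of active blocks therefore stochastically dominates $B\sim\operatorname{Bin}(h,\rho)$, where $\rho=m/(4N)$.

Condition on everything except the coins of the active blocks, and apply (2). By Jensen's inequality,

$$\Pr(Y=y)^2\le\Big(\mathbb E\frac1{\sqrt{Z+1}}\Big)^2\le\mathbb E\frac1{B+1}=\frac{1-(1-\rho)^{h+1}}{(h+1)\rho}\le\frac{32N}{m^2}.\qquad∎$$

**Lemma 3.** *The probability that $G$ is simple and $m_k<q^k/2$ for some $k\in[L]$ is $O(n^{-2}\log^5n)$.*

*Proof.* Call a step *wasted* if the revealed partner lies in a node that has already been reached, and let $W_k$ count the wasted steps of round $k$. Without waste, $m_{k+1}=qm_k$. A wasted step lowers this count by $2q$ if the partner is in layer $k$, and by $q+1$ if it is in layer $k+1$. Thus

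$$m_{k+1}\ge q(m_k-2W_k). \tag{4}$$

Call round $k<L$ *bad* if $m_k\ge4$ and $W_k>1+(m_k-4)/(4L)$. To bound its probability, condition on $\mathcal F_k$ with $m=m_k\ge4$. Let $s$ be the least integer greater than this threshold, so that $2\le s\le m\le4Ls$. During the round, the reached nodes hold at most $qm$ unmatched points. Each step is therefore wasted with conditional probability at most $qm/(rn/2)\le 2m/n$. A union bound over sets of $s$ steps gives

$$\Pr(W_k\ge s\mid\mathcal F_k)\le\binom ms\Big(\frac{2m}n\Big)^s\le\Big(\frac{2em^2}{sn}\Big)^s\le\Big(\frac{32eL^2s}{n}\Big)^s.$$

The last expression decreases in $s$ up to $n/(32e^2L^2)$, which exceeds $m$ by (3). So it is at most its value at $s=2$, which is $O(L^4/n^2)$. Hence some round is bad with probability $O(L^5/n^2)$.

Now suppose that $G$ is simple and no round is bad. Simplicity gives $m_1=q(q+1)\ge q+4$. Whenever $k<L$ and $m_k\ge4$, inequality (4) and $2q\ge4$ give

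$$m_{k+1}-4\ge q\Big(1-\frac1{2L}\Big)(m_k-4).$$

By induction, $m_k-4\ge q^k(1-\frac1{2L})^{k-1}\ge q^k/2$ for all $k\in[L]$. ∎

**Completing the proof.** Fix $\mathbf y=(y_1,\dots,y_{2K})$ and put $T=\lceil4/\epsilon\rceil$. For $L-T\le k<L$ we have $2k+1\le2K$, and we define the event

$$E_k=\big\{m_k\ge q^k/2\ \text{ and }\ p_u^{2k+1}=y_{2k+1}\big\}.$$

Condition on $\mathcal F_k$. If $m_k<q^k/2$, then $E_k$ is impossible. Otherwise, mark the open points among the $N$ unmatched points. Here $rn/2\le N\le rn$, and $m_k\le N/5$ by (3). Since $q^k\ge n^{1/2+\epsilon}q^{-T-1}$ and $r=n^{o(1)}$, Lemmas 1 and 2 give

$$\Pr(E_k\mid\mathcal F_k)\le\frac{12\sqrt{rn}}{q^k}\le12\,r^{T+2}n^{-\epsilon}\le n^{-\epsilon/2}.$$

Each $E_k$ is determined by $\mathcal F_{k+1}$, so these bounds multiply: all $T$ events occur with probability at most $n^{-\epsilon T/2}\le n^{-2}$. Together with Lemma 3, this yields

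$$\Pr\big(G\text{ is simple and }\mathbf p_G^{2K}(u)=\mathbf y\big)=O(n^{-2}\log^5n).$$

Dividing by $\Pr(\text{simple})$ and using (1) gives the bound $O(n^{-3/2}\log^5n)$ for a uniform $r$-regular graph. For the last assertion of the theorem, condition on $(H,v)$ and take $\mathbf y=\mathbf p_H^{2K}(v)$. This proves Theorem 1. ∎

**A note on the constant $\frac12$.** Fix $r$, and suppose instead that $K\le(\frac12-\epsilon)\log n/\log q$. The expected number of wasted steps in rounds $0,\dots,K$ is at most $\sum_{k\le K}2(rq^k)^2/n=O(n^{-2\epsilon})$, and $\Pr(\text{simple})$ is bounded away from zero. With probability $1-o(1)$, the ego-networks of two uniform graphs are then the same rooted tree, and their $2K$-step self-return vectors coincide. So $\frac12$ cannot be replaced by a smaller constant.
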